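\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Err}{Err}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{On the Functions that Concentrate like Subgaussian Simple Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

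\begin{document}
\maketitle

\begin{abstract}
We determine how far the function $x^p$, $p\ge2$, can be relaxed in the sharp concentration inequality for subgaussian simple tensors. For vectors with i.i.d.\ subgaussian coordinates and index sets in the unit sphere, we find the best constant for every continuous function of polynomial growth, up to factors depending on $p$ and the subgaussian constant. For Gaussian vectors, it is a Sobolev norm plus a growth term. The lower bound comes from small spherical caps, and the matching upper bound from a refined chaining argument.
\end{abstract}

\section{Introduction}

Let $Z$ be a mean-zero random vector in $\R^d$ with identity covariance. Assume that $Z$ is $K$-subgaussian, meaning that $\E\exp(\ip{Z}{v}^2/K^2)\le2$ for all unit vectors $v$, and let $Z_1,\ldots,Z_N$ be i.i.d.\ copies of $Z$. For a function $\varphi:\R\to\R$ and a bounded set $T\subset\R^d$, put
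$$
\Err(\varphi)\coloneqq\E\sup_{v\in T}\abs[\bigg]{\sum_{i=1}^N\varphi(\ip{Z_i}{v})-N\,\E\varphi(\ip{Z}{v})}.
$$
Write $\rad(T)\coloneqq\sup_{v\in T}\norm{v}_2$ and $\gamma(T)\coloneqq\E\sup_{v\in T}\abs{\ip{g}{v}}$; the letter $g$ always denotes a standard Gaussian vector or variable. If $\rad(T)=1$ and $\varphi(x)=x^p$ for an integer $p\ge2$, the concentration inequality for simple tensors says that
\begin{equation}\label{eq:main}
\Err(\varphi)\le C\big(\gamma(T)^p+\sqrt N\,\gamma(T)\big),
\end{equation}
where $C$ does not depend on $N$, $d$ or $T$. It was proved by Al-Ghattas, Chen and Sanz-Alonso \cite{ACS}. Abdalla and Vershynin \cite{AV} found a simpler proof, building on the matrix deviation approach of \cite{LMPV}. Both arguments also cover $\abs{x}^p$ for real $p\ge2$.

Which other functions satisfy \eqref{eq:main}? Lipschitz functions do, by the contraction principle \cite[Chapter 4]{LT}; Bartl and Mendelson \cite{BM26} recently studied versions of it that are uniform over all $1$-Lipschitz functions. In \cite{BM25}, they reach the Gaussian rate for locally Lipschitz functions with an estimator other than the empirical mean. For indicator functions, on the other hand, $\gamma(T)$ is the wrong parameter even for Gaussian data \cite{BM23}. Between these cases lie the powers $\abs{x}^q$ with $0<q<1$. Sharp bounds for all positive powers are asked for in \cite[Remark 2.4]{ACS}.

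Our aim is to locate the boundary. We show that small spherical caps produce two obstructions to \eqref{eq:main}, and that for vectors with i.i.d.\ coordinates and subsets of the sphere there are no others.

From now on, $p\ge2$ is a real number and $\varphi$ is a continuous function bounded in absolute value by some polynomial. The first obstruction is the \emph{growth}
$$
G_p(\varphi)\coloneqq\sup_{x\in\R}\frac{\abs{\varphi(x)-\varphi(0)}}{1+\abs{x}^p}.
$$
The second is the \emph{slope} $S(\varphi,Y)$ at a random variable $Y$. This is the smallest $S\in[0,\infty]$ such that
$$
\E\abs{\varphi(Y+w(Y))-\varphi(Y)}\le S\,\norm{w(Y)}_{L^2}
\quad\text{for all Borel } w:\R\to[-1,1].
$$
A similar quantity measures sensitivity in distributionally robust optimization \cite{BDOW}.

Let $\xi$ be a subgaussian random variable with mean zero and variance one, and let $\xi_1,\xi_2,\ldots$ be independent copies. The vectors $Z=(\xi_1,\ldots,\xi_d)$ are $K$-subgaussian with a common $K$. Denote by $\MM(\xi)$ the family of their marginals $\ip{Z}{v}$, where $d\ge1$ and $v\in S^{d-1}$. Let $C_p(\varphi,\xi)\in[0,\infty]$ be the smallest $C$ for which these vectors satisfy \eqref{eq:main} for all $N$, $d$ and $T\subset S^{d-1}$. Subscripts on $\lesssim$ and $\asymp$ show what the hidden factors may depend on.

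\begin{theorem}[The best constant]\label{thm:best}
For every such $\xi$, $p$ and $\varphi$, we have
$$
C_p(\varphi,\xi)\asymp_{K,p}G_p(\varphi)+\sup_{Y\in\MM(\xi)}S(\varphi,Y).
$$
\end{theorem}

\begin{corollary}[Gaussian vectors]\label{cor:gauss}
For Gaussian coordinates,
$$
C_p(\varphi,g)\asymp_pG_p(\varphi)+\norm{\varphi'(g)}_{L^2},
$$
where the last term is infinite if $\varphi$ is not locally absolutely continuous.
\end{corollary}

For small powers, we can also say by how much \eqref{eq:main} fails. Let $\EE_N(\varphi,\gamma)$ be the supremum of $\Err(\varphi)$ over all $d$ and all $T\subset S^{d-1}$ with $\gamma(T)\le\gamma$, still for $Z=(\xi_1,\ldots,\xi_d)$.

\begin{corollary}[Small powers]\label{cor:powers}
Let $\varphi(x)=\abs{x}^q$ with $0<q<1$.

\emph{(a)} $C_p(\varphi,\xi)$ is finite if and only if $\sup_{Y\in\MM(\xi)}\E\abs{Y}^{2q-2}<\infty$. This never holds if $q\le1/2$ or if $\xi$ has an atom. It holds if $q>1/2$ and $\xi$ has a bounded density.

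\emph{(b)} If $\xi$ has a bounded density, $3\le\gamma\le\sqrt N$ and $\eta\coloneqq\gamma/\sqrt N$, then
$$
\frac{\EE_N(\varphi,\gamma)}{N}\asymp_{\xi,q}
\begin{cases}
\eta,&q>1/2,\\
\eta\sqrt{\ln(e/\eta)},&q=1/2,\\
\eta^{2(1+q)/3},&q<1/2.
\end{cases}
$$
\end{corollary}

The upper bounds come from a result that does not need independent coordinates. It involves one more quantity,
$$
\Omega(\varphi,Y)\coloneqq\sup_{0<r\le1}\frac{\norm{\omega_r\varphi(Y)}_{L^2}}{r},
\quad\text{where}\quad
\omega_r\varphi(x)\coloneqq\max_{\abs{y-x}\le r}\abs{\varphi(y)-\varphi(x)}.
$$

\begin{theorem}[Upper bound]\label{thm:upper}
Let $Z$ be any mean-zero $K$-subgaussian vector with identity covariance, and let $\rad(T)=1$. Suppose that $G_p(\varphi)$, $S(\varphi,\ip{Z}{v})$ and $\Omega(\varphi,\ip{Z}{v})$ are at most $M$ for all $v\in T$. Then
$$
\Err(\varphi)\lesssim_{K,p}M\big(\gamma(T)^p+\sqrt N\,\gamma(T)\big).
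$$
\end{theorem}

To apply it, one can use the pointwise Lipschitz constant $L\varphi(x)\coloneqq\sup_{0<r\le1}\omega_r\varphi(x)/r$. The definitions give
\begin{equation}\label{eq:L}
\max\{S(\varphi,Y),\Omega(\varphi,Y)\}\le\norm{L\varphi(Y)}_{L^2}.
\end{equation}
So, under the growth condition, it is enough for the Lipschitz constant to be bounded in $L^2$. Taking $\varphi(x)=x^p$ and rescaling $T$ recovers the main theorem of \cite{AV}.

\section{Spherical Cap Approach}

In this section we prove Theorem \ref{thm:best} and its corollaries, assuming Theorem \ref{thm:upper}. Small caps appear in \cite{BM23} as difficult sets for distribution functions. We use the following property: optimizing over a cap of very high dimension amounts to perturbing the sample by an arbitrary vector of prescribed length.

\begin{lemma}[Caps]\label{lem:cap}
Let $Y_1,\ldots,Y_N$ be i.i.d.\ copies of some $Y\in\MM(\xi)$, and let $R>0$. Then
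$$
\EE_N(\varphi,1+R)\ge\frac12\,\E\sup_{\norm{w}_2\le R}\sum_{i=1}^N\abs{\varphi(Y_i+w_i)-\varphi(Y_i)}.
$$
\end{lemma}

\begin{proof}
Let $Y$ be the marginal in a direction $v_0\in S^{k-1}$. For $n>\max(N,R^2)$, put $\alpha_n\coloneqq\sqrt{1-R^2/n}$ and
$$
T_n\coloneqq\big\{(\alpha_nv_0,\,R\theta/\sqrt n):\ \theta\in S^{n-1}\big\}\subset S^{k+n-1}.
$$
Then $\gamma(T_n)\le1+R$. Realize the samples for all $n$ as initial segments of $N$ infinite rows, and let $D_n$ be the $N\times n$ matrix formed by the columns $k+1,\ldots,k+n$. For $v\in T_n$, we have
$$
(\ip{Z_i}{v})_{i\le N}=\alpha_n\mathbf Y+RD_n\theta/\sqrt n,\qquad\mathbf Y\coloneqq(Y_i)_{i\le N}.
$$
Almost surely, $D_nD_n^{\mathsf T}/n\to I_N$. On this event, take any $w$ with $\norm{w}_2<R$. For large $n$, the equation $RD_n\theta/\sqrt n=w+(1-\alpha_n)\mathbf Y$ has a solution of norm less than one. Adding a vector from the kernel of $D_n$ gives a solution of norm one. Hence $\mathbf Y+w$ is attained by some $v\in T_n$.

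Moreover, $\E\varphi(\ip{Z}{v})\to\E\varphi(Y)$ uniformly over $v\in T_n$, because these marginals are uniformly subgaussian and converge to $Y$ in $L^2$ uniformly. By Fatou's lemma and the continuity of $\varphi$,
$$
\EE_N(\varphi,1+R)\ge\E\sup_{\norm{w}_2\le R}\abs{F(w)},\qquad
F(w)\coloneqq\sum_{i=1}^N\varphi(Y_i+w_i)-N\,\E\varphi(Y).
$$
Finally, split $w=w'+w''$, where $w'$ keeps the coordinates with $\varphi(Y_i+w_i)>\varphi(Y_i)$ and $w''$ keeps the others. The sum in the lemma equals $F(w')-F(w'')$.
\end{proof}

\begin{remark}[A convenient form]
Let $\gamma\ge3$, and let $w:\R\to[-1,1]$ be Borel with $\norm{w(Y)}_{L^2}\le\gamma/(3\sqrt N)$. Then
\begin{equation}\label{eq:cap}
\EE_N(\varphi,\gamma)\ge\frac N3\,\E\abs{\varphi(Y+w(Y))-\varphi(Y)}.
\end{equation}
Indeed, take $R=\gamma-1$ and $w_i=w(Y_i)$. For each $i$, the event $\sum_{j\ne i}w_j^2\le\gamma^2/3$ is independent of $Y_i$ and has probability at least $2/3$. On this event $\norm{w}_2^2\le1+\gamma^2/3\le R^2$.
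\end{remark}

Next we show that a bounded slope forces differentiability, whatever the law of $\xi$.

\begin{lemma}[From slope to derivative]\label{lem:derivative}
Suppose that $S(\varphi,Y)\le1$ for all $Y\in\MM(\xi)$. Then $\varphi$ is locally absolutely continuous, and
$$
\E\,\varphi'\big(\sqrt{1-r^2}\,Y+rg\big)^2\le1
$$
for all $Y\in\MM(\xi)$ and $0<r\le1$, where $g$ is independent of $Y$.
\end{lemma}

\begin{proof}
The variable $X\coloneqq\sqrt{1-r^2}\,Y+rg$ has a smooth positive density $\rho$. By the central limit theorem, it is a limit in distribution of elements of $\MM(\xi)$. So, for smooth compactly supported $w$ and small $\tau>0$,
$$
\abs[\big]{\E[\varphi(X+\tau w(X))-\varphi(X)]}\le\tau\norm{w}_{L^2(\rho)}.
$$
The density of $X+\tau w(X)$ is $\rho-\tau(w\rho)'+O(\tau^2)$ uniformly, and it equals $\rho$ off the support of $w$. Letting $\tau\to0$ gives $\abs{\int\varphi\,(w\rho)'}\le\norm{w}_{L^2(\rho)}$. By the Riesz theorem, $-\int\varphi\,(w\rho)'=\int hw\rho$ for some $h$ with $\norm{h}_{L^2(\rho)}\le1$. Every test function has the form $w\rho$, so $h$ is the weak derivative of $\varphi$.
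\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
Write $C=C_p(\varphi,\xi)$, so that $\EE_N(\varphi,\gamma)\le C(\gamma^p+\sqrt N\gamma)$.

\smallskip
{\em Step 1: Growth is necessary.}
Fix $x\in\R$ and use Lemma \ref{lem:cap} with $N=1$ and $R=\abs{x}+2$. With probability at least $3/4$ we have $\abs{Y_1}\le2$, and then $Y_1$ can be moved both to $x$ and to $0$. Thus $\frac{3}{16}\abs{\varphi(x)-\varphi(0)}\le2C(\abs{x}+3)^p$, which gives $G_p(\varphi)\lesssim_pC$.

\smallskip
{\em Step 2: Slope is necessary.}
Let $Y\in\MM(\xi)$, $\abs{w}\le1$ and $\sigma\coloneqq\norm{w(Y)}_{L^2}>0$. Use \eqref{eq:cap} with $\gamma=3$ and $N=\lfloor\sigma^{-2}\rfloor\ge\sigma^{-2}/2$. We get
$$
\E\abs{\varphi(Y+w(Y))-\varphi(Y)}\le\frac{3C(3^p+3\sqrt N)}{N}\lesssim_pC\sigma,
$$
so $S(\varphi,Y)\lesssim_pC$.

\smallskip
{\em Step 3: They are sufficient.}
By homogeneity, assume that $G_p(\varphi)\le1$ and that all the slopes are at most one. In view of Theorem \ref{thm:upper}, it suffices to show that $\Omega(\varphi,Y)\lesssim_{K,p}1$ for $Y\in\MM(\xi)$. Fix $0<r\le1$. If $\abs{x}\le1/r$, then $\sqrt{1-r^2}\,x$ is within $r$ of $x$, so the density of $\sqrt{1-r^2}\,x+rg$ is $\gtrsim1/r$ on $[x-r,x+r]$. Therefore
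$$
\omega_r\varphi(x)^2\le r\int_{x-r}^{x+r}(\varphi')^2\lesssim r^2\,\E\varphi'\big(\sqrt{1-r^2}\,x+rg\big)^2.
$$
If $\abs{x}>1/r$, then $\omega_r\varphi(x)\lesssim_p1+\abs{x}^p\le r\abs{x}(1+\abs{x}^p)$. Put $x=Y$, take expectations and apply Lemma \ref{lem:derivative}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
The lower bound follows from Theorem \ref{thm:best} and Lemma \ref{lem:derivative} with $r=1$. For the upper bound, all marginals are standard Gaussian, so by \eqref{eq:L} it is enough to estimate $\norm{L\varphi(g)}_{L^2}$. We have
$$
L\varphi(x)\lesssim_p\sup_{0<r\le1/(1+\abs{x})}\frac1r\int_{x-r}^{x+r}\abs{\varphi'}+G_p(\varphi)(1+\abs{x})^{p+1}.
$$
On these intervals, the Gaussian density $\rho$ is comparable to $\rho(x)$. So the supremum, multiplied by $\sqrt{\rho(x)}$, is at most a constant times the Hardy--Littlewood maximal function of $\varphi'\sqrt\rho$ at $x$. The maximal operator is bounded on $L^2(\R)$.
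\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:powers}]
(a) Concavity gives $L\varphi(x)\le\abs{x}^{q-1}$. Conversely, test the slope with $w=\tau u$, where $u(x)=\min(\abs{x}^{q-1},k)$, and let $\tau\downarrow0$. Fatou's lemma gives $q\,\E u(Y)^2\le S(\varphi,Y)\norm{u(Y)}_{L^2}$. Letting $k\to\infty$ and recalling \eqref{eq:L}, we obtain $S(\varphi,Y)^2\asymp_q\E\abs{Y}^{2q-2}$. The criterion now follows from Theorem \ref{thm:best}.

If $q\le1/2$, then $\E\varphi'(g)^2=\infty$, so the slopes are unbounded by Lemma \ref{lem:derivative}. If $\xi$ has an atom, then $Y_*\coloneqq(\xi_1-\xi_2)/\sqrt2$ has an atom at zero. If $\xi$ has a density bounded by $D$, then every $Y\in\MM(\xi)$ has a density bounded by $\sqrt2D$ (see \cite{RV}), which gives the criterion for $q>1/2$.

(b) For $q>1/2$, the upper bound follows from (a) with $p=2$. For $q\le1/2$, let $a=\eta^{2/3}$ and sandwich $\varphi$ between
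\begin{equation}\label{eq:sandwich}
\varphi_-(x)\coloneqq\abs{x}\max(\abs{x},a)^{q-1}\quad\text{and}\quad\varphi_+(x)\coloneqq\max(\abs{x},a)^q.
\end{equation}
These satisfy $G_2(\varphi_\pm)\le1$ and $L\varphi_\pm(x)\le\max(\abs{x},a)^{q-1}$. Since the marginal densities are bounded, $\E(\varphi_+-\varphi_-)(Y)\lesssim_\xi a^{1+q}$ and $\norm{L\varphi_\pm(Y)}_{L^2}\lesssim_{\xi,q}M$, where $M=a^{q-1/2}$ for $q<1/2$ and $M=\sqrt{\ln(e/a)}$ for $q=1/2$. Theorem \ref{thm:upper} with $p=2$ gives $\EE_N(\varphi,\gamma)/N\lesssim_{\xi,q}M\eta+a^{1+q}$, as required.

For the lower bounds, note that the density of $Y_*$ is a rescaled autocorrelation of an $L^2$ function. So it is bounded, continuous and positive at zero, and hence bounded below on some interval $[0,x_0]$ with $0<x_0\le1$. Let $a=c\eta^{2/3}$, where $0<c\le x_0/2$, and take
$$
w(x)=\begin{cases}
(\eta/3)\,\mathbf 1_{[0,x_0]}(x),&q>1/2,\\
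a^{3/2}\big(x\ln(e/\eta)\big)^{-1/2}\,\mathbf 1_{[a,x_0]}(x),&q=1/2,\\
-x\,\mathbf 1_{[0,a]}(x),&q<1/2.
\end{cases}
$$
If $c=c(\xi)$ is small enough, then $\norm{w(Y_*)}_{L^2}\le\eta/3$, so \eqref{eq:cap} applies. The expectation in \eqref{eq:cap} is at least of order $\eta$ in the first case and $a^{1+q}$ in the third. In the second case $w(x)\le x$ on $[a,x_0]$, so $\sqrt{x+w(x)}-\sqrt x\ge w(x)/(3\sqrt x)$ there. The expectation is then at least of order $a^{3/2}\ln(x_0/a)/\sqrt{\ln(e/\eta)}\asymp_\xi\eta\sqrt{\ln(e/\eta)}$.
\end{proof}

\section{Envelope Approach}

We now prove Theorem \ref{thm:upper}. As in \cite{AV}, symmetrization and chaining reduce the problem to a uniform bound on a sum of squared derivatives. In \cite{AV}, that bound comes from the matrix deviation inequality. Here $\varphi'$ may be infinite at points that the sample can be moved to. So we replace $\varphi$ by its Moreau envelopes \cite{Moreau}, and control their derivatives by a recursion.

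In this section and in the appendix, $\rad(T)=1$ and $\gamma\coloneqq\gamma(T)\ge\sqrt{2/\pi}$. Hidden factors may depend on $K$ and $p$. We use the following standard facts, see \cite[Chapter 2]{Talagrand} and \cite[Chapter 8]{Vershynin}.

\begin{theorem}[Talagrand]\label{thm:MM}
If $T$ is finite, it has nested partitions $(\PP_s)_{s\ge0}$ with $\abs{\PP_s}\le2^{2^s}$ such that $\sum_s2^{s/2}\diam P_s(v)\lesssim\gamma$ for all $v\in T$, where $P_s(v)$ is the cell of $\PP_s$ containing $v$. Also, for every bounded $V\subset\R^d$ and $r\ge1$,
\begin{equation}\label{eq:comparison}
\norm[\Big]{\sup_{v\in V}\abs{\ip{Z}{v}}}_{L^r}\lesssim\gamma(V)+\sqrt r\rad(V).
\end{equation}
\end{theorem}

\begin{remark}[Chevet's inequality]
The matrix $A$ with rows $Z_i$ is an $O(K)$-subgaussian vector in $\R^{N\times d}$. By \eqref{eq:comparison} and the Gaussian Chevet inequality \cite[Chapter 8]{Vershynin}, every $W\subset\R^N$ with $\rad(W)\le1$ satisfies
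\begin{equation}\label{eq:chevet}
\norm[\Big]{\sup_{w\in W,\,v\in T}\abs{\ip{w}{Av}}}_{L^{4p}}\lesssim\gamma+\gamma(W).
\end{equation}
\end{remark}

Call a continuous function $f$ \emph{$M$-regular} if $\abs{f(x)}\le M(1+\abs{x}^p)$ and $\Omega(f,\ip{Z}{v})\le M$ for all $v\in T$. The difficulty in chaining such a function is that $\ip{Z}{u-v}$ may be large exactly on the rare event where $f$ is steep at $\ip{Z}{v}$. With only two moments of the steepness, H\"older's inequality cannot separate the two. The next lemma shows that this cannot happen for all pairs in a large set.

\begin{lemma}[Close pairs]\label{lem:pairs}
There is $\kappa=\kappa(K)>0$ with the following property. Let $f$ be $M$-regular and $0<\delta\le2$. Every finite $V\subset T$ with $\diam V\le\delta$ and $\abs{V}\ge2e^{2/\delta}$ contains distinct points $u,v$ such that
\begin{equation}\label{eq:close}
\E\Big[\big(f(\ip{Z}{u})-f(\ip{Z}{v})\big)^2\exp\big(\kappa\ip{Z}{u-v}^2/\delta^2\big)\Big]\le C_0\delta^2,
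\end{equation}
where $C_0=C_0(K,p,M)$.
\end{lemma}

The proof is in Appendix \ref{a:pairs}. The cardinality $e^{2/\delta}$ is small enough to let us chain along close pairs only.

\begin{lemma}[Chaining]\label{lem:chain}
There is $c_1=c_1(K)>0$ with the following property. Let $T$ be finite and $f$ be $M$-regular. Suppose that
\begin{equation}\label{eq:twopoint}
\abs{f(x)-f(y)}\le\max\{H(x),H(y)\}\abs{x-y}+\lambda\abs{x-y}^2\quad\text{for all }x,y,
\end{equation}
where $H\ge0$ is Borel and $0\le\lambda\le c_1\sqrt N/\gamma$. Then
$$
\Err(f)\lesssim_M\gamma\Big(\sqrt N+\frac{\E Q}{\sqrt N}\Big),
\quad\text{where}\quad Q\coloneqq\max_{v\in T}\sum_{i=1}^NH(\ip{Z_i}{v})^2.
$$
\end{lemma}

\begin{proof}
{\em Step 1: Building the chains.}
Take the partitions from Theorem \ref{thm:MM}. For $P\in\PP_s$, let $\delta_s(P)\coloneqq\max(\diam P,2^{-s})$. Since $\gamma\gtrsim1$,
\begin{equation}\label{eq:length}
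\sum_{s\ge0}2^{s/2}\delta_s(P_s(v))\lesssim\gamma\quad\text{for all }v\in T.
\end{equation}
Call $u,v\in P$ close if \eqref{eq:close} holds with $\delta=\delta_s(P)$. In each $P\in\PP_s$, choose a maximal subset in which no two distinct points are close, and let $T_s$ be the union of these subsets. By Lemma \ref{lem:pairs},
$$
\abs{T_s}\le2^{2^s}\cdot2e^{2^{s+1}}\le e^{4\cdot2^s}.
$$
By maximality, every point of $T$ is close to some point of $T_s$ in its own cell. Fix one and call it the parent at level $s$.

For some $s_0$, all cells are singletons, so $T_{s_0}=T$. Given $v\in T$, set $v_{s_0}=v$ and let $v_s$ be the parent of $v_{s+1}$ at level $s$. The partitions are nested, so $v_s$ and $v_{s+1}$ both lie in $P_s(v)$. As $v$ varies, there are at most $\abs{T_{s+1}}\le e^{8\cdot2^s}$ links $(v_{s+1},v_s)$ at level $s$.

\smallskip
{\em Step 2: One link.}
Fix a link $(u,v)$ at level $s$. Put $\delta=\delta_s(P_s(v))$, $\theta=2^{s/2}/\sqrt N$, and
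$$
X=\frac{\ip{Z}{u-v}}{\delta},\quad
b=\frac{f(\ip{Z}{u})-f(\ip{Z}{v})}{\delta},\quad
h=\max\{H(\ip{Z}{u}),H(\ip{Z}{v})\}.
$$
If $c_1$ is small, \eqref{eq:length} gives $\theta\lambda\delta\le\kappa/2$. Then \eqref{eq:twopoint} yields
$$
\ln\cosh(\theta b)\le\theta\abs{b}\le\theta h\abs{X}+\frac{\kappa X^2}{2}\le\frac{\theta^2h^2}{2\kappa}+\kappa X^2.
$$
So $\zeta\coloneqq(\ln\cosh(\theta b)-\theta^2h^2/(2\kappa))_+$ is at most $\min(\theta^2b^2,\kappa X^2)$. By \eqref{eq:close},
$$
\E e^\zeta\le1+\E\zeta e^\zeta\le1+\theta^2\,\E b^2e^{\kappa X^2}\le e^{C_0\theta^2}.
$$
Let $b_i,h_i$ be the values of $b,h$ at $Z_i$, and let $\varepsilon_i$ be independent random signs. Since $\sum_ih_i^2\le2Q$, independence shows that
$$
\Xi\coloneqq\theta\abs[\bigg]{\sum_{i=1}^N\varepsilon_ib_i}-\frac{\theta^2Q}{\kappa}-C_0\theta^2N
\quad\text{satisfies}\quad\E e^{\Xi}\le2.
$$

{\em Step 3: All links.}
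Let $U$ be the maximum of $(\Xi-9\cdot2^s)_+$ over all levels and links. Then $\E e^U\le1+2\sum_se^{-2^s}$, so $\E U\lesssim1$. Every link satisfies
$$
\delta\abs[\bigg]{\sum_{i=1}^N\varepsilon_ib_i}\lesssim_M2^{s/2}\delta\Big((1+U)\sqrt N+\frac{Q}{\sqrt N}\Big).
$$
Sum this along each chain using \eqref{eq:length}. The chains end at $\abs{T_0}\le e^4$ points $v_0$, and each of them has $\E\abs{\sum_i\varepsilon_if(\ip{Z_i}{v_0})}\lesssim_M\sqrt N$. This gives the stated bound for $\E\max_{v\in T}\abs{\sum_i\varepsilon_if(\ip{Z_i}{v})}$, and symmetrization gives it for $\Err(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $M=1$ and $\varphi(0)=0$, so $\abs{\varphi(x)}\le1+\abs{x}^p$. By continuity and monotone convergence, it suffices to treat finite subsets of the closure of $T$ that contain a unit vector. So let $T$ be finite. Put
$$
\Lambda\coloneqq c\sqrt N/\gamma,
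$$
where $c=c(K,p)\le c_1$ will be fixed in Step 4.

If $\Lambda<27$, then $N\lesssim\gamma^2$. In this case \eqref{eq:chevet}, with $W$ the Euclidean ball, gives $\Err(\varphi)\le2N+2\,\E\max_v\norm{Av}_2^p\lesssim\gamma^p$. So assume that $\Lambda\ge27$, and let $B\coloneqq\Lambda^{1/3}\ge3$.

\smallskip
{\em Step 1: Truncation.}
Let $\psi\coloneqq\max(-B,\min(\varphi,B))$ and $m\coloneqq4p$. Then $\abs{\varphi-\psi}(x)\le\abs{x}^p\mathbf 1_{\{\abs{x}^p>B/2\}}$. Considering the cases $\abs{a}\ge\abs{b}$ and $\abs{a}<\abs{b}$, we get
$$
\abs{\varphi-\psi}(a+b)\lesssim\abs{a}^p+\abs{b}^m/\Lambda\quad\text{for all }a,b\in\R.
$$
Let $W\coloneqq\{w\in\R^N:\norm{w}_2\le1,\ \norm{w}_{m'}\le\gamma N^{-1/m}\}$, where $1/m+1/m'=1$. Then $\gamma(W)\le\gamma N^{-1/m}\E\norm{g}_m\lesssim\gamma$. So the supremum in \eqref{eq:chevet}, call it $U$, satisfies $\norm{U}_{L^m}\lesssim\gamma$. By duality, each $Av$ with $v\in T$ is a sum of two vectors $a,b$ with $\norm{a}_2\le U$ and $\norm{b}_m\le N^{1/m}U/\gamma$. Since $p\ge2$,
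\begin{equation}\label{eq:trunc}
\Err(\varphi-\psi)\lesssim\E U^p+\frac N\Lambda\,\E(U/\gamma)^m\lesssim\gamma^p+\sqrt N\gamma.
\end{equation}
It remains to treat $\psi$. Truncation does not increase increments, so $S(\psi,Y)\le1$ and $\Omega(\psi,Y)\le1$. Here and below, $Y$ is any marginal $\ip{Z}{v}$ with $v\in T$.

\smallskip
{\em Step 2: Envelopes.}
For $\lambda\ge2B$, define
$$
\psi_\lambda^+(x)\coloneqq\max_{w\in\R}\big[\psi(x+w)-\lambda w^2\big],\qquad
\psi_\lambda^-(x)\coloneqq\min_{w\in\R}\big[\psi(x+w)+\lambda w^2\big],
$$
and let $\Gamma_\lambda\coloneqq\psi_\lambda^+-\psi_\lambda^-$. Then $\psi_\lambda^-\le\psi\le\psi_\lambda^+$ and $\Gamma_\lambda\le2B$. We give the arguments for $\psi_\lambda^+$; replacing $\psi$ by $-\psi$ gives them for $\psi_\lambda^-$.

Let $w_x$ be the smallest maximizer at $x$. It is a Borel function of $x$, and $\abs{w_x}\le1$ because $\lambda w_x^2\le2B$. By the definition of the slope,
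$$
\E(\psi_\lambda^+-\psi)(Y)\le\norm{w_Y}_{L^2}-\lambda\norm{w_Y}_{L^2}^2\le\frac1{4\lambda}.
$$
Therefore
\begin{equation}\label{eq:gap}
\E\Gamma_\lambda(Y)\le\frac1{2\lambda}.
\end{equation}

Now let $\lambda\ge4B$ and $H\coloneqq(8\lambda\Gamma_{\lambda/2})^{1/2}$. Using the point $x+w_x$ in the maximum that defines $\psi_\lambda^+(y)$, we obtain
\begin{equation}\label{eq:semiconvex}
\psi_\lambda^+(x)-\psi_\lambda^+(y)\le2\lambda\abs{w_x}\abs{x-y}+\lambda\abs{x-y}^2.
\end{equation}
Using the same point for $\psi_{\lambda/2}^+(x)$, we obtain $\lambda w_x^2/2\le\psi_{\lambda/2}^+(x)-\psi_\lambda^+(x)\le\Gamma_{\lambda/2}(x)$. This means that $2\lambda\abs{w_x}\le H(x)$. Hence $\psi_\lambda^\pm$ are continuous and satisfy \eqref{eq:twopoint}.

\smallskip
{\em Step 3: The envelopes are regular.}
Still for $\lambda\ge4B$, we claim that
\begin{equation}\label{eq:osc}
\omega_r\psi_\lambda^+(x)\le2\,\omega_{5r}\psi(x)+9rH(x)\quad\text{for all }x\in\R,\ r>0.
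\end{equation}
By the definition of the envelopes, $\abs{\psi(z)-\psi(x)}\le\Gamma_{\lambda/2}(x)+\lambda\abs{z-x}^2/2$ for all $z$. So, whenever $\abs{y-x}\le r$,
$$
\lambda w_y^2\le\psi(y+w_y)-\psi(y)\le\frac{H(x)^2}{4\lambda}+\frac\lambda2\big((\abs{w_y}+r)^2+r^2\big).
$$
Solving this quadratic inequality gives $\abs{w_y}\le3r+H(x)/\lambda$. In particular, this holds for $y=x$.

If $r\le H(x)/\lambda$, then \eqref{eq:semiconvex}, used in both directions, gives $\abs{\psi_\lambda^+(x)-\psi_\lambda^+(y)}\le9rH(x)$. Otherwise $\abs{w_y}\le4r$. Since $\psi(y)\le\psi_\lambda^+(y)\le\psi(y+w_y)$, the value $\psi_\lambda^+(y)$ is then within $\omega_{5r}\psi(x)$ of $\psi(x)$, and so is $\psi_\lambda^+(x)$. This proves \eqref{eq:osc}.

By \eqref{eq:gap}, $\E H(Y)^2\le8$. Thus \eqref{eq:osc} gives $\norm{\omega_r\psi_\lambda^+(Y)}_{L^2}\lesssim r$ for $r\le1/5$. Also, $\abs{w_x}\le1$ implies $\abs{\psi_\lambda^+(x)}\lesssim1+\abs{x}^p$, which gives the same estimate for $1/5<r\le1$. So $\psi_\lambda^\pm$ are $M'$-regular, with $M'$ depending only on $K$ and $p$.

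\smallskip
{\em Step 4: Recursion.}
Define
$$
J_\lambda\coloneqq\frac\lambda N\,\E\max_{v\in T}\sum_{i=1}^N\Gamma_\lambda(\ip{Z_i}{v}).
$$
For $4B\le\lambda\le\Lambda$, Lemma \ref{lem:chain} applies to $\psi_\lambda^\pm$ with $\E Q=16NJ_{\lambda/2}$. It gives
\begin{equation}\label{eq:env}
\Err(\psi_\lambda^\pm)\le C_1\sqrt N\gamma\,(1+J_{\lambda/2}),
\end{equation}
where $C_1=C_1(K,p)$ does not depend on $c$. Fix $c\coloneqq\min(c_1,1/(4C_1))$. Since $\Gamma_\lambda$ is the difference of the two envelopes, \eqref{eq:gap} and \eqref{eq:env} yield
$$
J_\lambda\le\frac12+\frac{2C_1c\lambda}{\Lambda}(1+J_{\lambda/2})\le1+\frac{\lambda}{2\Lambda}J_{\lambda/2}.
$$
Consider the values $\lambda=2^{-j}\Lambda$, $j\ge0$, that are at least $4B$. They include $\Lambda/2$, because $B\ge3$. The smallest one is less than $8B$. For it, the trivial bound $J_{\lambda/2}\le\lambda B$ gives $J_\lambda\le1+32B^3/\Lambda=33$. By induction, $J_\lambda\le33$ for all these values.

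Finally, the sandwich $\psi_\Lambda^-\le\psi\le\psi_\Lambda^+$, together with \eqref{eq:gap} and \eqref{eq:env}, gives
$$
\Err(\psi)\le\Err(\psi_\Lambda^+)+\Err(\psi_\Lambda^-)+\frac{N}{2\Lambda}\lesssim\sqrt N\gamma.
$$
Adding \eqref{eq:trunc} completes the proof.
\end{proof}

\section{Remarks}

The restriction $p\ge2$ cannot be relaxed to $p>1$. Take $\varphi(x)=\abs{x}^p$ with $1<p<2$, use $w_i=R/\sqrt N$ in Lemma \ref{lem:cap}, and let $R\to\infty$. The constant in \eqref{eq:main} would have to be at least $N^{1-p/2}/2$ for every $N$.

If $\xi$ has an atom, as random signs do, the rate in Corollary \ref{cor:powers}(b) becomes $\eta^q$ for all $0<q<1$. For the lower bound, use \eqref{eq:cap} with $Y=Y_*$ and $w=(\eta/3)\mathbf 1_{\{0\}}$. For the upper bound, use \eqref{eq:sandwich} with $a=\eta$, noting that $L\varphi_\pm\le a^{q-1}$ and $\varphi_+-\varphi_-\le a^q$. For bounded densities, the exponent $2(1+q)/3$ tends to $2/3$ as $q\to0$. The same exponent appears for random hyperplane tessellations in the work of Dirksen, Mendelson and Stollenwerk \cite{DMS}.

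Our lower bounds concern the worst set of a given Gaussian complexity, in arbitrarily high dimension, and they use i.i.d.\ coordinates. We do not claim that Theorem \ref{thm:upper} is sharp for each individual pair $(Z,T)$.

\begin{appendices}
\section{Proof of Lemma \ref{lem:pairs}}\label{a:pairs}

By homogeneity, let $M=1$. Put $t\coloneqq4/\delta\ge2$. We will draw $u$ and $v$ independently from a measure on $V$ whose variance is small in every direction. Reducing covariance by a Gaussian tilt is an idea familiar from stochastic localization \cite{Eldan}; a single tilt is enough here.

\smallskip
{\em Step 1: The measure.}
Let $y\in\R^d$ maximize
$$
F(y)\coloneqq\sum_{v\in V}\exp\Big(-\frac{t\norm{v-y}_2^2}{2\delta^2}\Big).
$$
Let $\mu$ be the probability measure on $V$ proportional to the terms of this sum, and put $x_v\coloneqq(v-y)/\delta$. The gradient of $\ln F$ vanishes at $y$, so $y$ is the mean of $\mu$. Its Hessian there is $\delta^{-2}(t^2\,\E_\mu x_vx_v^{\mathsf T}-tI_d)$, and must be negative semidefinite. Hence
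\begin{equation}\label{eq:thin}
\norm{x_v}_2\le1\quad\text{and}\quad\E_\mu x_vx_v^{\mathsf T}\preceq I_d/t.
\end{equation}
All the terms of $F(y)$ lie in $[e^{-t/2},1]$, so every atom of $\mu$ has mass at most $e^{2/\delta}/\abs{V}\le1/2$.

\smallskip
{\em Step 2: A weighted exponential moment.}
We claim that, for small $\kappa=\kappa(K)$, every random variable $W$ with $0\le W\le t^4$ and $\E W\le1$ satisfies
\begin{equation}\label{eq:weighted}
\E\Big[W\,\E_\mu\exp\big(8\kappa\ip{Z}{x_v}^2\big)\Big]\le2.
\end{equation}
Here $W$ may depend on $Z$ in any way.

For an integer $k\ge1$, consider the seminorm $[z]_k\coloneqq(\E_\mu\ip{z}{x_v}^{2k})^{1/(2k)}$. By \eqref{eq:thin}, we have $[z]_k\le t^{-1/(2k)}\norm{z}_2$ and $\E[g]_k\le\sqrt{2k}$. Let $r\coloneqq2k+\ln t$. H\"older's inequality and \eqref{eq:comparison}, applied to the dual ball of the seminorm, give
$$
\big(\E W[Z]_k^{2k}\big)^{1/(2k)}\le\big(\E W[Z]_k^r\big)^{1/r}
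\lesssim t^{4/r}\big(\sqrt k+\sqrt r\,t^{-1/(2k)}\big)\lesssim\sqrt k.
$$
The last step uses $t^{4/r}\le e^4$ and $t^{-1/k}\ln t\le k$. The constants depend only on $K$, so summing the exponential series proves \eqref{eq:weighted}. We also require that $4\kappa\le K^{-2}$.

\smallskip
{\em Step 3: Averaging over pairs.}
For $v\in V$, define
$$
W_v\coloneqq\frac1{2\delta^2}\sum_{1\le j\le1/\delta}j^{-4}\,\omega_{j\delta}f(\ip{Z}{v})^2,
\qquad\widetilde W_v\coloneqq\min(W_v,t^4).
$$
Regularity gives $\E W_v\le\frac12\sum_jj^{-2}\le1$. For $u,v\in V$, put $X\coloneqq\ip{Z}{x_u-x_v}$ and $D\coloneqq f(\ip{Z}{u})-f(\ip{Z}{v})$. Consider the event
$$
\mathcal G\coloneqq\{1+\abs{X}\le1/\delta,\ W_u\le t^4,\ W_v\le t^4\}.
$$
Markov's inequality gives $\mathbb P(\mathcal G^c)\lesssim\delta^4$. By H\"older's inequality and the growth of $f$,
\begin{equation}\label{eq:bad}
\E D^2e^{\kappa X^2}\mathbf 1_{\mathcal G^c}\le\norm{D}_{L^8}^2\,\norm{e^{\kappa X^2}}_{L^4}\,\mathbb P(\mathcal G^c)^{1/2}\lesssim\delta^2.
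\end{equation}

On $\mathcal G$, take $j=\max(1,\lceil\abs{X}\rceil)\le1+\abs{X}$. The increment $\abs{D}$ is bounded by $\omega_{j\delta}f$ at \emph{either} endpoint, so
$$
D^2\le2\delta^2(1+\abs{X})^4\min(\widetilde W_u,\widetilde W_v).
$$
Since $(1+\abs{X})^4\lesssim e^{\kappa X^2}$ and $X^2\le4\max(\ip{Z}{x_u}^2,\ip{Z}{x_v}^2)$, we get
$$
D^2e^{\kappa X^2}\mathbf 1_{\mathcal G}\lesssim\delta^2\Big(\widetilde W_v\,e^{8\kappa\ip{Z}{x_u}^2}+\widetilde W_u\,e^{8\kappa\ip{Z}{x_v}^2}\Big).
$$
In each product, the weight and the exponential belong to different points. So, if $u$ and $v$ are drawn independently from $\mu$, then \eqref{eq:weighted} bounds the expectation of each product by $2$. Together with \eqref{eq:bad}, this shows that the left side of \eqref{eq:close} has average $\lesssim\delta^2$. By Step 1, $u\ne v$ with probability at least $1/2$. Hence some pair of distinct points satisfies \eqref{eq:close}. \qed

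\end{appendices}

\end{document}
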